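# Hazard Estimation under Adapted Censoring: Minimax Rates on Partially Ordered Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the cumulative hazard of a distribution on a partially ordered space can be estimated when the censoring sets may depend on the history of the whole sample. For censoring adapted to the wide past, the minimax rate on $[0,1]^d$ is shown to be exactly $n^{-1/(2d)}$, and the Nelson-Aalen estimator attains it. On a general space, that estimator is minimax up to logarithmic factors, and the effective sample size is governed by the longest chains of observations. The rate $n^{-1/2}$ is recovered for adaptive right censoring in every dimension. It is also recovered, with a central limit theorem, for censoring adapted to the strict past on every space.

# 1 Introduction

In the survival model of Ivanoff and Merzbach ([8], [9]), a failure is a random point of a partially ordered space, and it is seen only if it falls in a random window. The window is adapted if the past of $t$ decides whether $t$ belongs to it. To make the Nelson-Aalen estimator observable, Carabarin Aguirre and Ivanoff [4] introduced $*$-adapted windows, for which the decision may use everything outside the future of $t$. They showed that the martingale property survives this extension. They also proved a functional central limit theorem for i.i.d. windows that are independent of the failures.

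On the line, the main achievement of the martingale method is that no such independence is required. Each individual may be censored in reaction to the history of all the others, and the estimator is still $\sqrt n$-consistent and, when the risk sets stabilize, asymptotically normal ([1], [2], [6]). The central limit theorems of [4] and [8], on the other hand, rest on sums of i.i.d. terms. To our knowledge, it has not been determined what adaptedness alone guarantees once the order is partial.

Our first goal is to answer this question for $*$-adapted censoring. Suppose that a fixed proportion of the sample is at risk and under observation at every point of interest. On $[0,1]^d$, the best possible rate for any estimator is then $n^{-1/(2d)}$; in the plane it is $n^{-1/4}$. On a general space we identify the rate up to a power of $\log n$, and we characterize the distributions for which uniformly consistent estimation is possible.

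The reason is that two incomparable points each lie in the wide past of the other. They are like players who see every hat but their own. No player can guess his own hat better than chance, but the well-known parity strategy makes all the guesses right together or wrong together (see [13] for such games). An entire antichain of failures can thus be censored with a common hidden bias, and it is then worth only a bounded number of observations.

Our second goal is to find the parts of the one-dimensional theory that do survive dependence between individuals. For windows adapted to the strict past, we obtain the rate $n^{-1/2}$ and the limiting variance of [4] on every space. For $*$-adapted windows on $[0,1]^d$ that have at most $k$ cuts on each axis, the error is at most of order $(k^{d-1}/n)^{1/2}$. This covers multivariate right censoring.

The model is described in §2, and the error of the Nelson-Aalen estimator is bounded in §3. The minimax theorem is proven in §4. In §5 we treat the unit cube, consistency, and the two cases with rate $n^{-1/2}$.

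# 2 Framework and Definitions

## 2.1 The Set-up

Let $T$ be a complete separable metric space with a partial order $\le$. Put $A_t=\{s:s\le t\}$ and $E_t=\{s:s\ge t\}$, and write $s\sim t$ if $s$ and $t$ are comparable. A *lower set* is a set that contains $A_t$ whenever it contains $t$. All subsets of $T$ considered below are Borel.

**Assumption 2.1** *There are lower sets $L_1,L_2,\dots$ such that, whenever $s\not\le t$, some $L_m$ contains $t$ but not $s$.*

By separability from above, this holds for the order induced by any indexing collection ([4], Definition 2.1). On $[0,1]^d$ we may take the sets $\{t:t_j<q\}$ with $q$ rational.

Let $\mathbf Y=(Y_1,\dots,Y_n)$ be i.i.d. with an atomless distribution $\mu$. The survival function is $S(t)=\mu(E_t)$. We fix a lower set $B$ such that
$$\mu(B)>0,\qquad S\ge\sigma>0\ \text{ on }B.$$
The cumulative hazard is the measure $H_A=\int_A S^{-1}d\mu$, $A\subseteq B$. Note that $H_B\le1/\sigma$.

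## 2.2 Adapted and $*$-adapted Schemes

Let $U$ be an arbitrary random element independent of $\mathbf Y$. Let $\mathbf Y^t$ be the vector obtained from $\mathbf Y$ by replacing every $Y_j\in E_t$ with a blank symbol.

**Definition 2.2** *A random function $f(t)$ is* $*$-predictable *if it is a measurable function of $(t,U,\mathbf Y^t)$. It is* predictable *if it depends on $\mathbf Y$ only through the labelled points $Y_j<t$.*

*A* scheme *is a vector $\xi=(\xi_1,\dots,\xi_n)$ of random sets. It is* $*$-adapted *(respectively,* adapted*) if each $I_{\{t\in\xi_i\}}$ is $*$-predictable (respectively, predictable).*

These are the predictable forms of the $*$-anti-clouds of [4] and the anti-clouds of [9], for the filtration generated by $U$ and the whole sample. We impose no topological conditions on the sets.

As in §5 of [4], the *data* consist of those $Y_i$ for which $Y_i\in\xi_i$, with their labels, together with all the at-risk functions
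$$r_i(t)=I_{\{Y_i\in E_t\}}I_{\{t\in\xi_i\}},\qquad t\in T.$$
An estimator is a measurable function of the data. Put $Z_n=\sum_i r_i$. For a fixed $\kappa>0$, we consider schemes that leave enough individuals under observation:
$$P(Z_n(t)<\kappa n)\le 1/n\qquad\text{for every }t\in B. \tag{1}$$

On $B$, define $M_i(dt)=\delta_{Y_i}(dt)-I_{\{Y_i\ge t\}}H(dt)$. If $f$ is bounded and $*$-predictable, then
$$E\int_B f\,dM_i=0. \tag{2}$$
Indeed, on $\{Y_i\ge t\}$ the value $f(t)$ equals a function $f^{(i)}(t)$ of $U$ and $(Y_j)_{j\ne i}$. Both terms of the integral therefore have expectation $E\int_Bf^{(i)}d\mu$.

## 2.3 Chains and Antichains

**Definition 2.3** *For $D\subseteq B$, let $\ell_n(D)$ and $w_n(D)$ be the expected sizes of the largest chain and the largest antichain in $\{Y_1,\dots,Y_n\}\cap D$. Put*
$$\rho_n=\sup_{D\subseteq B}\frac{\mu(D)}{\sqrt{1+\ell_n(D)}}.$$

A superscript $\nu$ indicates that $\mu$ is replaced by another distribution $\nu$.

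**Lemma 2.4**

1. *If $\nu\le2\mu$, then $\ell^\nu_n(D)\le3\ell_n(D)$ and $w_n^\nu(D)\le3w_n(D)$.*
2. *If each of $N_1,\dots,N_p$ is a mixture of binomial variables with means at most $a$, then $E\max_jN_j\le\log p+2a$.*

**Proof:** Draw from $\mu$ in blocks of $n$, accepting a point $y$ with probability $\frac12\frac{d\nu}{d\mu}(y)$, until $n$ points have been accepted. The expected number of blocks is at most 3. The sizes of the largest chain and antichain are monotone and subadditive, so Wald's identity gives the first claim. The second follows from $Ee^{N_j}\le e^{2a}$ and Jensen's inequality. □

# 3 The Nelson-Aalen Estimator

The estimator of [4] and [9] is
$$\hat H_A=\sum_{\{i:\,Y_i\in A\cap\xi_i\}}Z_n(Y_i)^{-1}.$$
Fix a smooth function $F\ge0$ on $[0,1]$ with $xF(x)\le1$ everywhere and $F(x)=1/x$ for $x\ge\kappa$. For a $*$-adapted scheme, the functions $\phi_i=r_iF(Z_n/n)$ are bounded and $*$-predictable.

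**Lemma 3.1** *If the scheme is $*$-adapted and satisfies (1), then*
$$E\sup_{A\subseteq B}\Big|\hat H_A-H_A-\frac1n\sum_i\int_A\phi_i\,dM_i\Big|\le\frac{2}{\sigma n}.$$

Here and below, the expectation of a supremum is an outer expectation.

**Proof:** With $x=Z_n/n$, the difference equals $\int_A(1-xF(x))\,d(\hat H-H)$. It is bounded in absolute value by $\hat H_G+H_G$, where $G=B\cap\{Z_n<\kappa n\}$. By (2) and (1), $E\hat H_G\le EH_G\le H_B/n$. □

**Proposition 3.2** *Let $D\subseteq B$, and let $f_1,\dots,f_n$ be $*$-predictable with $|f_i|\le1$. Then, with the supremum taken over lower sets $A$,*
$$E\sup_A\Big|\sum_i\int_{A\cap D}f_i\,dM_i\Big|\le\frac4\sigma\sqrt{n\,\mu(D)\,w_n(D)}.$$

**Proof:** Let $\mathbf Y'$ be a copy of $\mathbf Y$, independent of $(U,\mathbf Y)$. Let $\mathcal G$ be generated by $U$ and the unordered pairs $\{Y_i,Y_i'\}$. Given $\mathcal G$, the orientations of the pairs are independent fair signs $\epsilon_i$. For a comparable pair, let $\epsilon_i=1$ mean $Y_i<Y_i'$, and let $X_i$ be the smaller point.

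Put $\mathcal I=\{i:Y_i\sim Y_i',\ X_i\in D\}$ and $a_i=f_i(X_i)/S(X_i)$. Integrating out $Y_i'$ on each of the events $Y_i<Y_i'$ and $Y_i'<Y_i$ gives
$$\sum_i\int_{A\cap D}f_i\,dM_i=E\Big[\sum_{i\in\mathcal I}\epsilon_ia_iI_{\{X_i\in A\}}\,\Big|\,U,\mathbf Y\Big]. \tag{3}$$
If $X_j\ge X_i$, both members of pair $j$ lie in $E_{X_i}$. Hence
$$a_i\text{ does not depend on }\epsilon_j\text{ when }X_j\ge X_i\text{, and in particular when }j=i. \tag{4}$$

Condition on $\mathcal G$. By Dilworth's theorem [5], the points $X_i$, $i\in\mathcal I$, can be split into $W$ chains, where $W$ is the size of their largest antichain. Consider one chain, of length $p$, and condition also on the signs outside it. By (4), the partial sums of $\epsilon_ia_i$ up the chain form a martingale with increments bounded by $1/\sigma$. By Doob's inequality, its expected maximal absolute value is at most $2\sqrt p/\sigma$.

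A lower set meets each chain in an initial segment. Summing over the chains and using the Cauchy-Schwarz inequality twice, we obtain the bound $2\sigma^{-1}(E|\mathcal I|\,EW)^{1/2}$. Finally, $E|\mathcal I|\le2n\mu(D)$ and $EW\le2w_n(D)$. □

# 4 A Minimax Theorem

Let $\mathcal P_n$ be the class of pairs $(\nu,\xi)$, where $\nu$ is a distribution with $\mu/2\le\nu\le2\mu$, and $\xi$ is a $*$-adapted scheme that satisfies (1) under $\nu$. Define
$$R_n=\inf_{\tilde H}\sup_{\mathcal P_n}E|\tilde H-H^\nu_B|,\qquad R_n^{NA}=\sup_{\mathcal P_n}E\sup_A|\hat H_A-H_A^\nu|.$$
The infimum is over all estimators, and $A$ ranges over all lower sets contained in $B$. Clearly $R_n\le R_n^{NA}$. We can now state our main result.

**Theorem 4.1** *Let $0<\kappa\le\sigma^2/8$. There are positive constants $c$, $C$ and $n_0$, depending only on $\sigma$, $\kappa$ and $\mu(B)$, such that for $n\ge n_0$,*
$$c\,\rho_n\le R_n\le R_n^{NA}\le C\min\Big\{\sqrt{w_n(B)/n},\ \rho_n(\log n)^{5/2}\Big\}.$$

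For the lower bound we construct two distributions, and two schemes under which they cannot be told apart. For the upper bound we show that large antichains force $\rho_n$ to be large.

Put $\delta_0=e^{-1/\sigma}/(16\pi)$. The first lemma perturbs the hazard by means of the sequence of chain records (cf. [7]).

**Lemma 4.2** *Let $D\subseteq B$, $0<\delta\le\delta_0$ and $\gamma=(1-\delta)/(1+\delta)$. There is a distribution $\mu_-$, with survival function $S_-$, such that $\mu/2\le\mu_-\le2\mu$ and*
$$S(t)\,\mu_-(dt)=\gamma^{I_D(t)}S_-(t)\,\mu(dt)\quad\text{on }T. \tag{5}$$
*In particular, its cumulative hazard on $B$ is $H_B-(1-\gamma)H_D$.*

**Proof:** Consider the Markov chain that starts at $t$, moves from $x$ according to $\mu(\cdot\mid E_x)$, and stops if $S(x)=0$. Let $N$ be the number of its visits to $D$ at times $p\ge1$, and put $\varphi(t)=E_t\gamma^N$.

Since $B$ is a lower set, the probability of being in $B$ at time $p$ is, when $S(t)>0$,
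$$\frac1{S(t)}\int I_{\{t\le t_1\le\dots\le t_p\in B\}}H(dt_1)\cdots H(dt_{p-1})\,\mu(dt_p)\le\frac{H_B^{p-1}}{(p-1)!}.$$
Here we bounded the integral over $t_p$ by $S(t)$ and used the fact that $H$ is atomless. Thus $E_tN\le e^{1/\sigma}$, and
$$1\ge\gamma^{I_D}\varphi\ge1-(1-\gamma)(1+e^{1/\sigma})\ge1/2.$$
Let $\mu_-=a\gamma^{I_D}\varphi\,\mu$, where $a\in[1,2]$ is the normalizing constant. The Markov property gives $\int_{E_t}\gamma^{I_D}\varphi\,d\mu=\varphi(t)S(t)$. Hence $S_-=a\varphi S$, and (5) follows. □

**Proposition 4.3** *In Lemma 4.2 take $\delta=\delta_0(1+\ell_n(D))^{-1/2}$, and put $\mu_+=\mu$. There are $*$-adapted schemes $\xi^+$ and $\xi^-$ such that the laws of the data under $(\mu_+,\xi^+)$ and $(\mu_-,\xi^-)$ are at total variation distance at most $1/2$. In both cases,*
$$P(Z_n(t)<\sigma^2n/8)\le2e^{-n\sigma^4/32},\qquad t\in B. \tag{6}$$

**Proof:** Fix $\theta=\pm1$, and let the $Y_i$ have distribution $\mu_\theta$.

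*Step 1: right censoring.* Let $\tau_1,\dots,\tau_n$ be i.i.d. with distribution $\mu_{-\theta}$, independent of $\mathbf Y$. Let $\mathcal X_i$ be the set of minimal elements of $\{Y_i,\tau_i\}$. The law of $\mathcal X=(\mathcal X_i)$ does not depend on $\theta$.

If $Y_i\sim\tau_i$, write $\mathcal X_i=\{x_i\}$. Let $\mathcal I$ be the set of those $i$ for which $x_i$ is defined and lies in $D$. By (5), for a comparable pair,
$$P(Y_i<\tau_i\mid\mathcal X_i)=\begin{cases}(1+\theta\delta)/2,& x_i\in D,\\ 1/2,&x_i\notin D.\end{cases} \tag{7}$$
We call the points of $D\cap\bigcup_i\mathcal X_i$ *pivots*. Let $\Lambda$ be the length of the longest chain of pivots. By Lemma 2.4, $E\Lambda\le4\ell_n(D)$.

*Step 2: the scheme.* The *cell* of $t$ is
$$[t]=(I_{\{t\notin L_1\}},\dots,I_{\{t\notin L_m\}})\in\{0,1\}^m.$$
Cells are ordered coordinatewise, so $s\le t$ implies $[s]\le[t]$. Let $\Omega_m$ be the event that the $2n$ points $Y_i,\tau_i$ are distinct and that the converse implication holds among them. By Assumption 2.1, we can fix $m$ so that $P(\Omega_m^c)\le1/8$ for both values of $\theta$.

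The *level* $\mathrm{lev}(Q)$ of a cell $Q$ is one plus the length of the longest chain of cells that contain pivots and lie strictly below $Q$. Put
$$J=\{j:Y_j\in D,\ Y_j<\tau_j\},\qquad J(Q)=\{j\in J:[Y_j]\not\ge Q,\ \mathrm{lev}([Y_j])=\mathrm{lev}(Q)\}.$$

Let $U$ consist of the $\tau_i$ and the following further independent variables:

- a fair sign $\eta_i$ for each individual;
- a fair sign $s_Q$, and a variable $u_Q$ uniform on $[-1,1]$, for each cell;
- variables $\zeta_1,\zeta_2,\dots$ with density $g(z)=2\cos^2(\pi z)$ on $[-\frac12,\frac12]$.

We attach a sign $\psi_Q$ to each cell. If some $j$ satisfies $\tau_j\in D$ and $[\tau_j]=Q\le[Y_j]$, take the first such $j$ and put
$$\psi_Q=\eta_j\,\mathrm{sgn}\Big(\frac{\theta\delta}{1-\theta\delta}-u_Q\Big). \tag{8}$$
Otherwise, put
$$\psi_Q=s_Q\,\mathrm{sgn}\Big(\frac{\zeta_{\mathrm{lev}(Q)}}{1+\theta\delta}-u_Q\Big)\prod_{j\in J(Q)}\eta_js_{[Y_j]}. \tag{9}$$
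The scheme is
$$\xi_i^\theta=\{t\le\tau_i:\ t\notin D\ \text{ or }\ \psi_{[t]}=\eta_i\}.$$

To see that it is $*$-adapted, fix $t$ and let $Q=[t]$. The vector $\mathbf Y^t$ tells us which $j$ have $[Y_j]\not\ge Q$, and it gives the values of these $Y_j$. Together with $U$, this determines all the pivots in cells $Q'\not\ge Q$. For the points $Y_j$ this is clear. A point $\tau_j\in D$ in such a cell fails to be a pivot only if $Y_j<\tau_j$, and this forces $[Y_j]\not\ge Q$. Consequently the levels of $Q$ and of all $Q'\not\ge Q$ are determined, and so is $\psi_Q$.

For $t\in B$, $Z_n(t)$ is at least the smaller of the two counts $\#\{i:Y_i\ge t,\ \tau_i\ge t,\ \eta_i=\pm1\}$. Each is binomial with success probability at least $\sigma^2/4$, so Hoeffding's inequality gives (6).

*Step 3: the law of the signs.* Condition on a value of $(\mathbf Y,\tau)$ in $\Omega_m$. For $i\in\mathcal I$, put $v_i=\eta_i\psi_{[x_i]}$, so that $x_i\in\xi_i^\theta$ exactly when $v_i=1$. The level of $[x_i]$ equals the length $k_i$ of the longest chain of pivots ending at $x_i$. This is a function of $\mathcal X$ alone.

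Rule (8) applies exactly to the cells $[x_i]$ with $i\in\mathcal I\setminus J$. If $i\in J$, every cell strictly above $[Y_i]$ has a higher level. Thus $J([Y_i])$ consists of all the other members of $J$ of level $k_i$, and
$$v_i=\mathrm{sgn}\Big(\frac{\Pi_{k_i}\zeta_{k_i}}{1+\theta\delta}-\Pi_{k_i}u_{[Y_i]}\Big),\qquad\text{where }\ \Pi_k=\prod_{\{j\in J:\,k_j=k\}}\eta_js_{[Y_j]}.$$

Given $(\eta,s)$, the $\Pi_k$ are fixed signs, while the $\zeta_k$ and $u_Q$ are independent and symmetric. Hence $(v_i)$ is independent of $(\eta,s)$, and its law is obtained as follows. Draw $\tilde\zeta_1,\tilde\zeta_2,\dots$ independently from $g$, and then draw the $v_i$ independently with
$$P(v_i=1)=\begin{cases}\dfrac12\Big(1+\dfrac{\tilde\zeta_{k_i}}{1+\theta\delta}\Big),&Y_i<\tau_i,\\[2mm] \dfrac1{2(1-\theta\delta)},&\tau_i<Y_i.\end{cases} \tag{10}$$

If $Q$ is not one of the cells $[x_i]$, $i\in\mathcal I$, then $s_Q$ is a factor of $\psi_Q$ and occurs nowhere else. The signs of these remaining cells are therefore fair and independent, of each other and of $(\eta,v)$.

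*Step 4: comparison.* For each comparable pair, let $O_i=0$ if $x_i\notin\xi_i^\theta$. Otherwise, let $O_i=1$ if $Y_i<\tau_i$ and $O_i=2$ if $\tau_i<Y_i$. The data are a function of $(\mathcal X,O,\eta,\psi)$, and this function does not involve $\theta$. Indeed, $\mathcal X_i$ determines $A_{Y_i}\cap A_{\tau_i}$, and $Y_i$ is seen exactly when $O_i=1$, in which case $Y_i=x_i$.

Consider an ideal experiment, in which $v$ is generated by (10) whether or not $\Omega_m$ occurs. Define $O$ as above, reading "$x_i\notin\xi_i^\theta$" as "$i\in\mathcal I$ and $v_i=-1$". Then draw $\eta$, set $\psi_{[x_i]}=\eta_iv_i$ for $i\in\mathcal I$ (using the first $i$ in a shared cell), and give the other cells independent fair signs. This last stage uses only $(\mathcal X,O)$, and not $\theta$. By Step 3, the real and ideal laws of $(\mathcal X,O,\eta,\psi)$ are within $1/8$ of each other. It remains to show that the two ideal laws of $(\mathcal X,O)$ are within $1/4$.

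Put $y_k=\tilde\zeta_k+\theta\delta$. Given $\mathcal X$ and $(y_k)$, the $O_i$ are independent. For $i\in\mathcal I$, (7) and (10) give
$$P(O_i=1)=\frac{1+y_{k_i}}4,\qquad P(O_i=2)=\frac14,\qquad P(O_i=0)=\frac{2-y_{k_i}}4.$$
For the other comparable pairs, the values 1 and 2 each have probability $1/2$. So, given $\mathcal X$, the parameter $\theta$ enters only through the law of $y_1,\dots,y_\Lambda$.

Since $\int((\sqrt g)')^2=\pi^2$, we have
$$\int\Big(\sqrt{g(y-\delta)}-\sqrt{g(y+\delta)}\Big)^2dy\le4\pi^2\delta^2.$$
This squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance ([11], §2.4). The distance between the ideal laws is therefore at most
$$2\pi\delta\,E\sqrt\Lambda\le4\pi\delta\sqrt{\ell_n(D)}\le1/4.\qquad\square$$

We turn to the upper bound. Put $e(A)=(\mu\times\mu)\{(s,t)\in A^2:s\sim t\}$. The next proof adapts the encoding of independent sets due to Kleitman and Winston [10].

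**Lemma 4.4** *Let $n\ge2$, $\alpha\ge1/n$ and $0<\lambda\le1$. Suppose that $e(A)\ge\lambda\mu(A)^2$ for every $A\subseteq D$ with $\mu(A)\ge4\alpha$. Then, for an absolute constant $C$,*
$$w_n(D)\le16n\alpha+C\lambda^{-1}\log^2n.$$

**Proof:** For $A\subseteq D$ with $\mu(A)\ge8\alpha$, let
$$A^-=\{x\in A:\mu\{y\in A:y\sim x\}<\lambda\mu(A)/2\}.$$
Then $\mu(A^-)<\mu(A)/2$, since otherwise $A^-$ would violate the hypothesis.

Given an antichain of sample points in $D$, start with $A=D$ and repeat the following step while $\mu(A)\ge8\alpha$. If the antichain has a point $Y_i$ in $A\setminus A^-$, record $i$ and delete from $A$ every point comparable with $Y_i$. Otherwise, record 0 and replace $A$ by $A^-$.

Each step multiplies $\mu(A)$ by at most $1-\lambda/2$, so there are at most $q=\lceil2\lambda^{-1}\log n\rceil$ steps. The final set has measure less than $8\alpha$, and it contains every unrecorded point of the antichain.

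There are at most $(n+1)^{q+1}$ records. For a fixed record, the final set is a function of the recorded points; we take it to be empty if its measure is $8\alpha$ or more. Given those points, the number of other sample points in it is binomial with mean at most $8n\alpha$. Lemma 2.4 now yields $w_n(D)\le q+(q+1)\log(n+1)+16n\alpha$. □

**Lemma 4.5** *For $n\ge2$, $B$ can be partitioned into at most $1+\log_2n$ sets $D_l$, each satisfying*
$$\mu(D_l)\,w_n(D_l)\le Cn\rho_n^2\log^3n,$$
*where $C$ depends only on $\mu(B)$.*

**Proof:** Call $A$ *thin* if $\mu\{y\in A:y\sim x\}\le1/n$ for every $x\in A$. We first show that if $D$ has no thin subset of measure greater than $\alpha$, where $\alpha\ge1/n$, then
$$w_n(D)\le Cn\alpha\log^2n. \tag{11}$$

It suffices to check the hypothesis of Lemma 4.4 with $\lambda=1/(8n\alpha)$. Suppose that it fails for $A$. Cut $A$ into many pieces of equal measure. Let $A'$ be the union of $p$ of them chosen at random, with $p$ such that $3\alpha\le\mu(A')\le4\alpha$. Then
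$$E\,e(A')\le\mu(A')^2\big(e(A)/\mu(A)^2+1/p\big).$$
If the pieces are small enough, some choice has $e(A')<\lambda\mu(A')^2$. By Markov's inequality, the points $x\in A'$ with $\mu\{y\in A':y\sim x\}\le2\lambda\mu(A')$ form a set of measure at least $3\alpha/2$. This set is thin, which is a contradiction. Thus (11) holds.

Let $l^*=\lfloor\log_2n\rfloor$. For $l=1,\dots,l^*$ in turn, let $D_l$ be the union of a maximal disjoint family of thin sets of measure greater than $2^{-l}$, taken from what remains of $B$. Let $D_{l^*+1}$ be the final remainder. Then (11) applies to each $D_l$ with $\alpha_l=2^{1-l}$, and it remains to prove that
$$\mu(D_l)\,\alpha_l\le C\rho_n^2\log n. \tag{12}$$

For $l=l^*+1$, this follows from $\alpha_l<2/n$ and $\rho_n^2\ge\mu(B)^2/(n+1)$.

For $l\le l^*$, a nonempty $D_l$ is a union of at most $2^l\mu(D_l)$ disjoint thin sets. The expected number of chains of $p$ sample points lying within a single one of these sets is at most $\binom npn^{-(p-1)}\le n/p!$. The longest such chain therefore has expected length at most $C\log n$. It follows that $1+\ell_n(D_l)\le C2^l\mu(D_l)\log n$. Since $\mu(D_l)^2\le\rho_n^2(1+\ell_n(D_l))$, we obtain (12). □

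**Proof of Theorem 4.1:** Let $D\subseteq B$. By (6), the two pairs in Proposition 4.3 belong to $\mathcal P_n$ for $n\ge n_0(\sigma)$. Their cumulative hazards on $B$ differ by $(1-\gamma)H_D\ge\delta\mu(D)$. Since the two laws of the data are within $1/2$ in total variation, the two risks of any estimator add up to at least $\delta\mu(D)/2$. Taking the supremum over $D$ gives $R_n\ge\delta_0\rho_n/4$.

Now let $(\nu,\xi)\in\mathcal P_n$, so that $S^\nu\ge\sigma/2$ on $B$. For any finite partition $(D_l)$ of $B$, Lemma 3.1, Proposition 3.2 and Lemma 2.4 give
$$E\sup_A|\hat H_A-H_A^\nu|\le\frac Cn+C\sum_l\sqrt{\mu(D_l)\,w_n(D_l)/n}.$$
The trivial partition yields the first upper bound, and the partition of Lemma 4.5 yields the second. The term $C/n$ is absorbed because $w_n(B)\ge\mu(B)$ and $\rho_n\ge\mu(B)/\sqrt{n+1}$. □

**Remark 4.6** The lower bound is not caused by the observability problem of [4], since every at-risk function is part of the data. Moreover, replacing $\xi_i$ by $\xi_i\cap A_{Y_i}$ gives a $*$-adapted scheme with the same data, in which the windows themselves are fully observed. We do not know the best power of $\log n$ in Theorem 4.1.

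# 5 Applications

In §5.1 and §5.2, $\kappa$ is as in Theorem 4.1. In §5.3 and §5.4, it is any fixed number in $(0,1)$.

## 5.1 The Unit Cube

On the cube there is no logarithmic gap.

**Theorem 5.1** *Let $\mu$ have a density bounded by $\beta$ on $[0,1]^d$. Let $B=[0,b]$, with $\mu(B)>0$ and $S(b)=\sigma>0$. Then there are positive constants $c$ and $C$ such that, for all large $n$,*
$$c\,n^{-1/(2d)}\le R_n\le R_n^{NA}\le C\,n^{-1/(2d)}.$$

**Proof:** By Theorem 4.1, it suffices to show that $\ell_n(B)\le Cn^{1/d}$ and $w_n(B)\le Cn^{1-1/d}$. These estimates are known for uniform samples ([12], [3]), and we include short proofs.

The expected number of chains of length $p$ is at most $(n\beta)^p/(p!)^d$. This is at most $2^{-p}$ once $p\ge e(2n\beta)^{1/d}$, which proves the first estimate.

The second is trivial for $d=1$. For $d\ge2$, cut $T$ into $K^d$ equal cubes, where $K=\lceil n^{1/d}\rceil$. They lie on at most $dK^{d-1}$ diagonals in the direction $(1,\dots,1)$. The cubes that meet an antichain generate a lower set of cubes, and each of them is the highest cube of that lower set on its diagonal. A lower set of cubes is determined by its $K^{d-2}$ planar sections, so there are at most $4^{K^{d-1}}$ such sets. Every antichain thus lies in one of at most $4^{K^{d-1}}$ fixed sets, each of measure at most $\beta d/K$. Now apply Lemma 2.4. □

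Proposition 4.3 also restricts confidence intervals. If an interval for $H_B^\nu$ has coverage $0.9$ throughout $\mathcal P_n$, then under $(\mu_+,\xi^+)$ it contains both hazards with probability at least $0.3$. With that probability, its length is at least $cn^{-1/(2d)}$. For $d\ge2$, therefore, no bootstrap or other procedure can produce intervals of length $O_P(n^{-1/2})$ that are valid for all $*$-adapted schemes.

## 5.2 A Criterion for Consistency

**Corollary 5.2** *If $B$ contains a set $D$ with $\mu(D)>0$ and $e(D)=0$, then $\liminf R_n>0$. Otherwise, $R_n^{NA}\to0$.*

In other words, the only obstruction to consistency is a set of positive probability that is an antichain up to a null set of pairs.

**Proof:** In the first case $\ell_n(D)\le1$, so $\rho_n\ge\mu(D)/\sqrt2$.

In the second case, fix $\alpha>0$. We claim that $e(A)$ is bounded away from zero over the sets $A\subseteq B$ with $\mu(A)\ge4\alpha$. If not, take such sets with $e(A_k)\to0$ and $I_{A_k}\to f$ weakly in $L^2(\mu)$. The operator with kernel $I_{\{s\sim t\}}$ is compact, so $\iint_{s\sim t}f(s)f(t)\,d\mu\,d\mu=0$. Then $D=\{f>0\}$ has positive measure and $e(D)=0$, a contradiction.

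Lemma 4.4 now gives $\limsup w_n(B)/n\le16\alpha$. Since $\alpha$ is arbitrary, Theorem 4.1 completes the proof. □

## 5.3 A Central Limit Theorem for Adapted Schemes

If the windows use only the strict past, the one-dimensional conclusions hold on every space, whatever the dependence between individuals. We continue to assume that the $r_i$ are recorded.

**Theorem 5.3** *For each $n$, let the scheme be adapted and satisfy (1). Let $A\subseteq B$.*

1. *$E|\hat H_A-H_A|\le Cn^{-1/2}$, where $C$ depends only on $\sigma$ and $\kappa$.*
2. *Suppose that $n^{-1}\sum_ir_i(s)r_i(t)\to_Pz(s,t)$ for all $s,t\in B$, where $z$ is nonrandom, and put $z(t)=z(t,t)$. Then $\sqrt n(\hat H_A-H_A)$ is asymptotically normal with mean zero and variance*
$$V_A=\int_A\frac{H(dt)}{z(t)}+\iint_{\{s,t\in A:\ s\not\sim t\}}\frac{z(s,t)}{z(s)z(t)}H(ds)H(dt).$$

For i.i.d. windows independent of the sample, $V_A$ reduces to the variance in Lemma 4.11 of [4].

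**Proof:** Let $g$ be bounded and nonrandom, and put $f_i=I_{A\cap\xi_i}(F(Z_n/n)-g)$. We use the notation of Proposition 3.2, with $D=B$. Let $\partial_j$ denote half the difference between the values at $\epsilon_j=1$ and $\epsilon_j=-1$. By (3) and (4),
$$E\Big(\sum_i\int f_i\,dM_i\Big)^2\le E\sum_{i\in\mathcal I}a_i^2+E\sum_{i\ne j\in\mathcal I}\partial_ja_i\,\partial_ia_j.$$

If $X_i\sim X_j$, one of the two factors vanishes by (4). Otherwise, neither member of pair $j$ lies below $X_i$. Reversing $\epsilon_j$ then changes no window at $X_i$, and it changes $Z_n(X_i)$ by at most one. The same holds with $i$ and $j$ exchanged, so both factors are $O(1/n)$. Using (2) for the diagonal terms, we obtain
$$E\Big(\sum_i\int f_i\,dM_i\Big)^2\le\frac{2n}\sigma\,E\int_B(F(Z_n/n)-g)^2dH+C.$$
With $g=0$, this and Lemma 3.1 prove the first claim.

For the second claim, (1) implies $z(t)\ge\kappa$. With $g=1/z$, the right side above is $o(n)$. It therefore suffices to treat $n^{-1/2}\sum_i\int f_i\,dM_i$, where from now on $f_i=I_{A\cap\xi_i}/z$. These functions are predictable.

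The map $\chi(t)=\sum_m3^{-m}I_{\{t\notin L_m\}}$ is increasing and injective. Let $\mathcal G_u$ be generated by $U$ and the labelled points with $\chi(Y_j)\le u$. Consider the uniformly bounded martingales
$$m_i(u)=E\Big[\int f_i\,dM_i\,\Big|\,\mathcal G_u\Big],\qquad0\le u\le1.$$
If $\chi(t)>u$, every $\mathcal G_u$-measurable variable is a function of $(U,\mathbf Y^t)$. By (2), the region $\{\chi>u\}$ contributes nothing to $m_i(u)$. If $\chi(t)\le u$, then $f_i(t)$ is $\mathcal G_u$-measurable. Hence $m_i(u)=\int f_i\,dM_i$ for $u\ge\chi(Y_i)$, while for $u<\chi(Y_i)$,
$$m_i(u)=-\int_{\{\chi\le u\}}f_i(t)\,\mu(E_t\mid\chi>u)\,H(dt).$$

Thus $m_i$ starts at zero, has finite variation, and is continuous except at $\chi(Y_i)$. These times are almost surely distinct. The $m_i$ are therefore pairwise orthogonal, and so are the bounded martingales $m_i^2-[m_i]$. It follows that $n^{-1/2}\sum_im_i$ has jumps of size $O(n^{-1/2})$, and that its quadratic variation at time 1 is $n^{-1}\sum_im_i(1)^2+o_P(1)$. By Rebolledo's martingale central limit theorem ([2], Theorem II.5.1), it remains to show that this converges in probability to $V_A$.

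Expanding the square gives
$$m_i(1)^2=g_i(Y_i)+\iint_{A^2}\frac{r_i(s)r_i(t)}{z(s)z(t)}H(ds)H(dt),\qquad g_i(t)=f_i(t)^2-2f_i(t)\int_{A_t}f_i\,dH.$$
The $g_i$ are bounded and predictable, so the same orthogonality yields $n^{-1}\sum_i\int g_i\,dM_i\to_P0$. We may thus replace $g_i(Y_i)$ by $\int g_i(t)I_{\{Y_i\ge t\}}H(dt)$. By bounded convergence, the limit is
$$\int_A\frac{H(dt)}{z(t)}+\iint_{A^2}\big(1-2I_{\{s\le t\}}\big)\frac{z(s,t)}{z(s)z(t)}H(ds)H(dt)=V_A.\qquad\square$$

## 5.4 Censoring on a Grid

The windows of Proposition 4.3 are highly fragmented. We now show that fragmentation is necessary for the slow rate. Let $\mu$ and $B$ be as in Theorem 5.1, with $d\ge2$.

A function on $[0,1]^d$ has *at most $k$ cuts* if there are at most $k$ points on each axis $j$ such that the function is unchanged when $t_j$ moves within an interval containing none of them. The cuts may be random and may differ between individuals.

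Right censoring has $k=1$. It is $*$-adapted when the decision to observe up to $t_j$ in coordinate $j$ depends on $U$ and on the individuals with $Y_{l,j}<t_j$, including their other coordinates. Type II censoring in each coordinate is an example. The intermittent observation in Example 3.8 of [4] also has finitely many cuts.

**Theorem 5.4** *Suppose that the scheme is $*$-adapted and satisfies (1), and that each $I_{\xi_i}$ has at most $k$ cuts, where $k\ge1$. Then for every $A\subseteq B$,*
$$E|\hat H_A-H_A|\le C\sqrt{k^{d-1}/n},$$
*where $C$ depends only on $d$, $\beta$, $\sigma$ and $\kappa$.*

**Proof:** Let $P^j_m$ be the operator that rounds the $j$th argument down to a multiple of $2^{-m}$, and let $P^j_{-1}=0$. For a vector $\mathbf m$ of $d$ nonnegative integers, put
$$\Delta_{\mathbf m}=\prod_j(P^j_{m_j}-P^j_{m_j-1}),\qquad|\mathbf m|=\sum_jm_j,\qquad m^*=\max_jm_j.$$
The sum of $\Delta_{\mathbf m}\phi_i$ over $m^*\le p$ is $P_p^1\cdots P_p^d\phi_i$. It is $*$-predictable, and it converges boundedly to $\phi_i$ almost everywhere as $p\to\infty$. By (2), applied to the absolute difference, its integral against $M_i$ converges in $L^1$. We may therefore estimate each $\mathbf m$ separately.

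On each dyadic box $Q$ with sides $2^{-m_j}$ and lower corner $q$, the function $\Delta_{\mathbf m}\phi_i$ has a constant value $a_i(Q)$. This value is bounded and is a function of $(U,\mathbf Y^q)$. We claim that
$$\sum_Qa_i(Q)^2\le Cv_{\mathbf m},\qquad\text{where }v_{\mathbf m}=\min(k^d,2^{|\mathbf m|}). \tag{13}$$

The bound by $2^{|\mathbf m|}$ is immediate. For the other, note that each $r_l$ has at most $k+1$ cuts. For $m_j\ge1$, let $\chi_{l,j}$ indicate that the dyadic parent of the $j$th side of $Q$ contains a cut of $r_l$. It equals one for at most $2(k+1)$ choices of that side.

Interpolate $r_i$ and $Z_n/n$ multilinearly between the points involved in $a_i(Q)$. Then $a_i(Q)$ is the integral of a mixed derivative, and the chain rule gives
$$|a_i(Q)|\le C\sum_{\mathcal R}\prod_{G\in\mathcal R}\Big(\prod_{j\in G}\chi_{i,j}+\frac1n\sum_l\prod_{j\in G}\chi_{l,j}\Big),$$
where $\mathcal R$ ranges over the partitions of $\{j:m_j\ge1\}$. The sum over $Q$ factors over the blocks $G$, so it is at most $Ck^d$. This proves (13).

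Only boxes that meet $A$ matter, and for these $S(q)\ge\sigma$. Write $M_i(Q\cap A)=M_i'(Q)+M_i''(Q)$, where
$$M_i'(Q)=I_{\{Y_i\in Q\cap A\}}-I_{\{Y_i\ge q\}}\,\mu(Q\cap A)/S(q).$$
Given $(U,\mathbf Y^q)$, the pairs $(M_i'(Q),M_i''(Q))$ are centred and independent. The conditional variance of $M_i'(Q)$ is at most $C2^{-|\mathbf m|}$, and $|M_i''(Q)|\le C2^{-|\mathbf m|}$.

Arrange the boxes in $2^{|\mathbf m|-m^*}$ rows, parallel to an axis with $m_j=m^*$. If $q'$ is the lower corner of a later box in the row of $Q$, then $E_{q'}\subseteq E_q\setminus Q$, so $M_i'(Q)$ is a function of $\mathbf Y^{q'}$. The variables $\sum_ia_i(Q)M_i'(Q)$ are thus martingale differences along each row. By (13) and the Cauchy-Schwarz inequality over the rows,
$$\Big\|\sum_{Q,i}a_i(Q)M_i'(Q)\Big\|_2\le C\big(nv_{\mathbf m}2^{-m^*}\big)^{1/2}.$$
For $M_i''$, the triangle and Cauchy-Schwarz inequalities over the boxes give the smaller bound $C(nv_{\mathbf m}2^{-|\mathbf m|})^{1/2}$.

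At most $(dh-p+1)^d$ vectors have $|\mathbf m|=p$ and $m^*=h$, where necessarily $h\ge p/d$. Hence $\sum_{|\mathbf m|=p}2^{-m^*/2}\le C2^{-p/(2d)}$, and
$$E\Big|\sum_i\int_A\phi_i\,dM_i\Big|\le C\sqrt n\sum_{p\ge0}\min(k^d,2^p)^{1/2}\,2^{-p/(2d)}\le C\sqrt{nk^{d-1}}.$$
The theorem follows from Lemma 3.1. □

The bound reaches the minimax rate of Theorem 5.1 when $k$ is of order $n^{1/d}$. We have not proven a matching lower bound for intermediate values of $k$.
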